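\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Exact Penalty Functions on Long Time Intervals: a Horizon-Independent Parameter for Generic Dissipative
Mayer Problems with Two or More Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The state equation of a free-endpoint optimal control problem can be removed by an exact penalty function, but general
estimates of the penalty parameter grow exponentially with the horizon. We show that for terminal costs such growth is
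exceptional. We consider time-invariant control-affine systems in any dimension with a compact trapping region, a fixed
initial state, at least two linearly independent input fields, and controls in the Euclidean unit ball. For a $C^1$-open
and dense set of these systems, the distance from the endpoint of a curve with locally small residual to the reachable
set satisfies Filippov's estimate with an exponentially \emph{decaying} kernel. Hence, for every Lipschitz terminal cost
that is bounded below, a single penalty parameter is globally exact for all horizons and all $L^p$ norms of the
residual. Moreover, the reachable sets converge exponentially and depend on the system in a Lipschitz way, uniformly in
time. No contraction or controllability is assumed, and the drift may be chaotic. Examples show that exceptional systems
exist and that the result does not extend to running costs.
\end{abstract}

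\section{Introduction}

Exact penalty functions go back to Eremin \cite{Eremin} and Zangwill \cite{Zangwill}. They replace a constraint by a
nonsmooth term in the objective, with a finite weight, and leave the optimal solutions unchanged. In optimal control
they were studied, among others, by Demyanov, Giannessi and Karelin \cite{DGK} and by Gugat and Zuazua \cite{GZ}.
Dolgopolik and Fominyh \cite{DF} found verifiable conditions under which the state equation itself can be penalised;
terminal and state constraints are treated in \cite{D2}. Under their conditions the Mayer problem
\begin{equation}\label{P}
 \min\ \zeta(x(T))\quad\text{subject to}\quad \dot x=f(x)+G(x)u,\quad |u(t)|\le1,\quad x(0)=x_0
\end{equation}
is equivalent, for each fixed $T$ and all large $\lambda$, to the variational problem
\begin{equation}\label{Pen}
 \min\ \zeta(x(T))+\lambda\big\|\dot x-f(x)-G(x)u\big\|_p\quad\text{subject to}\quad |u(t)|\le1,\quad x(0)=x_0 .
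\end{equation}

The usefulness of this reduction depends on how large $\lambda$ must be. The proof in \cite{DF} rests on a bound for the
resolvent of a Volterra operator, which grows at least exponentially in $T$. Filippov's theorem \cite{Filippov} has the
same defect: it allows an error made at time $t$ to be amplified by $e^{L(T-t)}$. For individual trajectories the
amplification is real, and near a chaotic hyperbolic attractor it survives all small perturbations of the equation
\cite{Smale}.

Estimates that are uniform in time are known under stability assumptions. Donchev and Farkhi \cite{DoF} replaced $L$ by
a one-sided Lipschitz constant, which gives a decaying kernel when that constant is negative. Local horizon-uniform
sensitivity estimates hold under nondegeneracy conditions on a linearised problem (see, e.g., \cite{HS}). Continuity of
control sets and minimal invariant sets in parameters is studied in \cite{CK,LRR}. The closest results known to us are
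those of Davydov and of Kourliouros et al. Davydov \cite{Davydov} proved structural stability of generic smooth control
systems on orientable surfaces. Kourliouros et al.\ \cite{KLRTTT} proved persistence of minimal invariant sets of maps
with noise in a full-dimensional ball, assuming that the boundary is smooth and normally hyperbolic; see \cite{KLR} for
boundary dynamics in continuous time.

The purpose of this paper is to show that, generically, no stability assumption is needed, whatever the dimension.
Suppose that the system has a compact trapping region and that $G$ has $m\ge2$ linearly independent columns. We prove
that for a $C^1$-open and dense set of such systems every curve from $x_0$ with locally small residual satisfies
$$
 \dist\big(x(T),R(T)\big)\le C\int_0^Te^{-\gamma(T-t)}\big|\dot x-f(x)-G(x)u\big|\,dt ,
$$
where $R(T)$ is the reachable set and $C,\gamma>0$ do not depend on $T$. Thus the reachable set forgets errors
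exponentially fast, even when individual trajectories amplify them. It follows that the least exact penalty parameter in
\eqref{Pen} is bounded uniformly in $T$ and $p$ for every Lipschitz $\zeta$ that is bounded below.

The idea of the proof is that only trajectories near the boundary of the long-time reachable set matter. We show that
this boundary cannot repel at an exponential rate. We then let the control bound decrease slowly with the distance from
a suitable set, obtained as a fixed point, and this makes the boundary attracting. Smoothness of the boundary is never
used.

Section~\ref{S2} contains the main theorem. Section~\ref{S3} applies it to exact penalty functions and gives two
examples, and Section~\ref{S4} applies it to reachable sets. The main theorem is proved in Appendix~A with the help of
two results on generic polynomial systems from Appendix~B.

\section{Error Bounds on Long Time Intervals}\label{S2}

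Throughout, $2\le m\le d$, $|\cdot|$ is the Euclidean or the operator norm, and $B$ is the closed unit ball of $\R^d$.
Fix $V\in C^1(\R^d)$ such that $K=\{V\le0\}$ is compact, and a point $x_0$ with $V(x_0)<0$. A \emph{system} is a pair
$\Sigma=(f,G)$ of $C^1$ maps $f\colon\R^d\to\R^d$ and $G=(g_1,\dots,g_m)\colon\R^d\to\R^{d\times m}$. Put
$$
 \|\Sigma\|_0=\max_K\big(|f|+|G|\big),\qquad \|\Sigma\|=\|\Sigma\|_0+\max_K\big(|Df|+|DG|\big).
$$
The topology on systems is that of the seminorm $\|\cdot\|$. Let $\mathscr S$ be the open set of systems such that
$$
 \rank G(x)=m\ \text{ for }x\in K,\qquad
 \langle\nabla V(x),f(x)+G(x)u\rangle<0\ \text{ for }V(x)=0,\ |u|\le1 .
$$
For instance, the Lorenz equations with two independent constant input fields belong to $\mathscr S$ for a suitable
large ellipsoid $K$.

Let $A_T$ be the set of pairs $(x,u)$ on $[0,T]$ with $x$ absolutely continuous, $x(0)=x_0$, $u$ measurable and
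$|u|\le1$. The \emph{residual} of a pair is $F_\Sigma(x,u)=\dot x-f(x)-G(x)u$. A pair with $|u|\le1$ and zero residual,
on any interval and from any initial point, is a \emph{trajectory}. The compact set $R_\Sigma(T)$ consists of the
endpoints of the trajectories in $A_T$. For an integrable function $w$, extended by zero, put
$$
 [w]=\sup_t\int_t^{t+1}|w(s)|\,ds .
$$
By H\"older's inequality $[w]\le\|w\|_p$ for every $p\in[1,\infty]$.

\begin{lemma}\label{Ltrap}
For every $\Sigma\in\mathscr S$ there are $\eps_0>0$ and a compact set $K_0\subset\inter K$ such that, for all $T$,
every $(x,u)\in A_T$ with $[F_\Sigma(x,u)]\le\eps_0$ stays in $K_0$.
\end{lemma}

\begin{proof}
Choose $a>0$ such that $V(x_0)<-2a$ and $\langle\nabla V,f+Gu\rangle\le-a$ whenever $-2a\le V\le0$ and $|u|\le1$. Put
$K_0=\{V\le-a\}$. If $V(x(t))$ crosses $[-2a,-a]$ upwards in time $s$, then
$a\le-as+(s+1)\eps_0\max_K|\nabla V|$. This is impossible if $\eps_0\max_K|\nabla V|<a$.
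\end{proof}

When applying this lemma it suffices to bound the residual up to the first exit from $K$.

\begin{definition}
A system $\Sigma$ has a \emph{decaying error bound} with constants $C,\gamma,\sigma>0$ if
\begin{equation}\label{EB}
 \dist\big(x(T),R_\Sigma(T)\big)\le C\int_0^Te^{-\gamma(T-t)}\,|F_\Sigma(x,u)(t)|\,dt
\end{equation}
for all $T>0$ and all $(x,u)\in A_T$ with $[F_\Sigma(x,u)]\le\sigma$. We denote by $\mathscr E$ the set of
$\Sigma\in\mathscr S$ such that all systems in some neighbourhood of $\Sigma$ have a decaying error bound with common
constants.
\end{definition}

\begin{theorem}[Main Theorem]\label{Main}
Let $2\le m\le d$. Then $\mathscr E$ is open and dense in $\mathscr S$.
\end{theorem}

Openness is immediate from the definition. Density is proved in Appendix~A.

\begin{remark}
The perturbation adds no inputs. We first replace the system by a nearby polynomial one, and then multiply $G$ by a
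smooth scalar function that is $C^1$-close to $1$. The input fields may be arbitrarily weak. If $f$ has a chaotic
hyperbolic attractor in $\inter K$, then so does every sufficiently close drift.
\end{remark}

\section{Exact Penalty Functions for Free-Endpoint Problems}\label{S3}

For $p\in[1,\infty]$ and $(x,u)\in A_T$ put $\varphi(x,u)=\|F_\Sigma(x,u)\|_p$ and
$\Phi_\lambda(x,u)=\zeta(x(T))+\lambda\varphi(x,u)$. The penalty term is finite precisely when $x\in W^{1,p}$. Let
$\mathcal I^*$ be the optimal value of \eqref{P}. As in \cite{DF}, the \emph{least exact penalty parameter}
$\lambda^*(T,p,\zeta)$ is the infimum of all $\lambda_0\ge0$ such that problems \eqref{P} and \eqref{Pen} have the same
globally optimal solutions for every $\lambda\ge\lambda_0$.

\begin{theorem}\label{Texact}
For every $\Sigma$ in the open and dense set $\mathscr E$ there is $\Lambda>0$ with the following property. If
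$\zeta\colon\R^d\to\R$ is bounded below and Lipschitz continuous on $K$ with constant $L_\zeta$, then
$$
 \lambda^*(T,p,\zeta)\le\Lambda\big(L_\zeta+\zeta(x_0)-\inf\zeta\big)\qquad\text{for all }T>0,\ p\in[1,\infty].
$$
The same $\Lambda$ serves all systems in a neighbourhood of $\Sigma$.
\end{theorem}

\begin{proof}
By Lemma~\ref{Ltrap} we may decrease $\sigma$ and the neighbourhood so that all pairs with $[F]\le\sigma$ stay in $K$.
For such a pair, splitting the integral in \eqref{EB} into unit intervals gives
$$
 \zeta(x(T))\ge\mathcal I^*-\frac{CL_\zeta}{1-e^{-\gamma}}\,\varphi(x,u).
$$
Any other pair has $\varphi(x,u)>\sigma$. Since $\mathcal I^*\le\zeta(x_0)+L_\zeta\operatorname{diam}K$, it satisfies
$$
 \zeta(x(T))\ge\inf\zeta\ge\mathcal I^*-\frac{\zeta(x_0)-\inf\zeta+L_\zeta\operatorname{diam}K}{\sigma}\,\varphi(x,u).
$$
Let $\lambda_0$ be the larger of the two coefficients of $\varphi$. For $\lambda>\lambda_0$ we get
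$\Phi_\lambda\ge\mathcal I^*+(\lambda-\lambda_0)\varphi$ on $A_T$. Hence the minimisers of $\Phi_\lambda$ are exactly
the solutions of \eqref{P}.
\end{proof}

The next two examples show that neither genericity nor the restriction to terminal costs can be dropped. In both,
$d=m=2$, $f(x)=(x_1-x_1^3,-x_2)$, $G=\frac38I$ and $V(x)=|x|^2-4$. This system is in $\mathscr S$, because
$\langle x,f(x)\rangle\le1-|x|^2$. The largest possible value of $\dot x_1$ is $h(x_1)=x_1-x_1^3+\frac38$.

\begin{example}
Let $x_0=(-\frac12,0)$ and $\zeta(x)=|x_1-1|$. Since $h(-\frac12)=0$, we have $\mathcal I^*=\frac32$. Take $u=(1,0)$
and a residual equal to $(\eps,0)$ on $[0,1]$ and to zero afterwards, where $\eps=e^{-(T-1)/4}$. We have
$h'\ge\frac14$ on $[-\frac12,\frac12]$, and the only positive zero of $h$ lies in $(1,\frac32)$. So for large $T$ we get
$\zeta(x(T))\le\frac12$, while $\varphi=\eps$. Therefore $\lambda^*\ge e^{(T-1)/4}$.
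\end{example}

\begin{example}
Let $x_0=(-1,0)$, and replace the terminal cost by $\int_0^T|x_1-1|\,dt$. Since $h(-0.6)<0$, the optimal value is at
least $1.6\,T$ for all nearby systems. On the other hand, one can move to $(1,0)$ along a segment in unit time and then
stay there with zero residual. The cost and the penalty term of this pair are bounded independently of $T$. So the least
exact penalty parameter grows at least linearly in $T$ on an open set of systems.
\end{example}

\section{Stability of Reachable Sets}\label{S4}

The error bound also controls the long-time behaviour of reachable sets. Let $d_H$ be the Hausdorff distance.

\begin{theorem}
For every $\Sigma\in\mathscr E$ there are $C',\gamma>0$ and a compact set $R_\infty$ such that:
\begin{enumerate}
\item $d_H(R_{\Sigma'}(T),R_{\Sigma''}(T))\le C'\|\Sigma'-\Sigma''\|_0$ for all $T>0$ and all $\Sigma',\Sigma''$ in a
neighbourhood of $\Sigma$;
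\item $d_H(R_\Sigma(T),R_\infty)\le C'e^{-\gamma T}$ for all $T>0$;
\item $\dist(y(t),R_\infty)\le C'e^{-\gamma t}\dist(y(0),R_\infty)$ for all $t\ge0$ and every trajectory $y$ of $\Sigma$
that starts sufficiently close to $R_\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
A trajectory of $\Sigma'$ has residual at most $\|\Sigma'-\Sigma''\|_0$ for $\Sigma''$, and conversely. So the first
statement follows from \eqref{EB}.

Let $L=\|\Sigma\|_0$, $0<s\le\min\{1,\sigma/L\}$ and $T\ge1$. A trajectory on $[0,T]$ can be lengthened by first waiting
at $x_0$ for time $s$. A trajectory on $[0,T+s]$ can be shortened by running through its part on $[0,2s]$ at double
speed. In both cases the residual is at most $L$ on $[0,s]$ and vanishes afterwards. By \eqref{EB},
$d_H(R_\Sigma(T),R_\Sigma(T+s))\le CLse^{-\gamma(T-1)}$. Summing these inequalities gives the second statement.

For the third, reach the point of $R_\Sigma(T)$ nearest to $y(0)$, move to $y(0)$ along a segment with unit speed, and
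then follow $y$. The residual is supported on the segment, and its integral is at most $(1+L)\dist(y(0),R_\Sigma(T))$.
Apply \eqref{EB} and let $T\to\infty$.
\end{proof}

\section{Conclusions}

For an open and dense set of dissipative control-affine systems with at least two independent inputs bounded in a ball,
Mayer problems reduce to variational problems with a penalty parameter that does not depend on the horizon. The reason
is that the reachable sets of these systems are exponentially stable.

The constants come from compactness arguments and are not explicit. We have proved global exactness only, and make no
horizon-uniform claim about local minimisers or stationary points (the complete exactness of \cite{DF}). The proof does
not cover a single input, polyhedral control sets, or density in the $C^k$ topology with $k\ge2$.

\section*{Appendix A. The Proof of Theorem~\ref{Main}}

The \emph{adjoint equation} and the \emph{maximum condition} of a system $(f,G)$ along a pair $(x,u)$ are
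\begin{gather}
 \dot\psi=-J(t)^T\psi,\qquad J(t)=Df(x(t))+\sum_{i=1}^m u_i(t)Dg_i(x(t)),\label{Adj}\\
 G(x)^T\psi=|G(x)^T\psi|\,u\quad\text{a.e.}\label{Max}
\end{gather}
We use Pontryagin's maximum principle in two standard forms \cite[Chapter~12]{AS}. Consider all trajectories with a
given initial point and duration. If one of them ends on the boundary of the set of their endpoints, it admits a nonzero
$\psi$ satisfying \eqref{Adj} and \eqref{Max}. If one of them minimises a smooth function of the endpoint, it admits a
$\psi$ satisfying \eqref{Adj} and \eqref{Max} whose terminal value is minus the gradient of that function.

By the Weierstrass theorem and Proposition~\ref{Pgen} in Appendix~B, polynomial systems with the following two
properties are dense in $\mathscr S$. The properties refer to every solution of the state equation in $K$ with a bounded
measurable control, not necessarily satisfying $|u|\le1$.
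\begin{enumerate}
\item[(G1)] If $\psi\ne0$ solves \eqref{Adj}, then at almost every time at which $G^T\psi=0$ one has
$\langle\psi,[g_1,g_2]\rangle\ne0$ and $|u|\ne1$.
\item[(G2)] If $\psi,\chi$ are linearly independent solutions of \eqref{Adj}, then the set of times at which $|u|=1$
and $G^T\psi,G^T\chi\in\R u$ has measure zero.
\end{enumerate}
Fix such a system $\Sigma=(f,G)$. For a scalar function $r$ write $\Sigma_r=(f,rG)$. It suffices to find $r$ arbitrarily
$C^1$-close to $1$ with $\Sigma_r\in\mathscr E$.

Let $\eps_0,K_0$ be given by Lemma~\ref{Ltrap}, and put $L=\max\{1,\|\Sigma\|\}$ and $\ell_0=\min\{1,\eps_0\}/(2L)$.
All systems whose adjoint equations occur below lie in a fixed $C^1$-bounded set, so $|\dot\psi|\le M|\psi|$ with a
common constant $M$.

We often use the following standard compactness property of Lipschitz control-affine systems. Take a sequence of pairs
in $K$ on a fixed interval, with $|u|\le1$ and residuals tending to zero in $L^1$. Then a subsequence converges to a
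trajectory, uniformly in $x$ and weakly$^*$ in $u$. For smooth systems, \eqref{Adj} and \eqref{Max} also pass to this
limit.

\medskip\noindent\textbf{Step 1. Limit sets.}
A \emph{bound} is a Lipschitz function $\varrho\colon\R^d\to[1,1+\ell_0]$. For $0<\eps\le\ell_0$, an
\emph{$\eps$-arc} of $\varrho$ is a pair $(x,u)\in A_T$ with $[F_{\Sigma_\varrho}(x,u)]\le\eps$. By Lemma~\ref{Ltrap} it
stays in $K_0$. Let $E_\eps(\varrho)$ be the closure of the set of endpoints of $\eps$-arcs with $T\ge1/\eps$, and put
$$
 Q(\varrho)=\bigcap_{\eps}E_\eps(\varrho),\qquad Q=Q(1).
$$
These are chain limit sets in the spirit of Conley \cite{Conley}.

\begin{lemma}\label{LQ}
\begin{enumerate}
\item The set $Q(\varrho)$ is nonempty, compact and nondecreasing in $\varrho$. Every neighbourhood of $Q(\varrho)$
contains $E_\eps(\varrho)$ for small $\eps$, and every neighbourhood of $Q$ contains $Q(1+\ell)$ for small $\ell$.
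\item For every $\eps$ there is $\alpha>0$ such that all trajectories of $\Sigma_\varrho$ starting in
$Q(\varrho)+\alpha B$ stay in $E_\eps(\varrho)$. In particular, those starting in $Q(\varrho)$ stay in $Q(\varrho)$.
\item Every point of $Q(\varrho)$ is the endpoint of a trajectory of $\Sigma_\varrho$ of duration $1$ that lies in
$Q(\varrho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sets $E_\eps(\varrho)$ are nonempty, compact and nested. After rescaling the control, an $\eps$-arc of $\varrho$ is
an $\eps$-arc of any larger bound. An $L\ell$-arc of $1+\ell$ is a $2L\ell$-arc of $1$, so
$Q(1+\ell)\subset E_{2L\ell}(1)$ for small $\ell$. This proves part~1.

For part~2, take an $\alpha$-arc of duration at least $1/\alpha$ that ends within $2\alpha$ of the initial point of the
trajectory. Join the two by a segment with unit speed. The result is an $\eps$-arc if $\alpha$ is small.

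For part~3, take $(1/n)$-arcs of duration at least $n$ whose endpoints converge to the given point, and pass to the
limit on their last unit intervals.
\end{proof}

The next lemma shows that a slightly larger bound makes all of $Q(\varrho)$ reachable, robustly and at all late times.

\begin{lemma}\label{Lcover}
For every bound $\varrho$ and every $\eps>0$ there are $\kappa,t_*>0$ with the following property. If $r$ is a $C^1$
function with $r\ge\varrho+\eps$ and $\|\tilde\Sigma-\Sigma_r\|_0\le\kappa$, then
$Q(\varrho)+\kappa B\subset R_{\tilde\Sigma}(t)$ for all $t\ge t_*$.
\end{lemma}

\begin{proof}
Let $P$ be the compact set of pairs $(x(0),x(1))$, where $x$ runs over the trajectories of $\Sigma_\varrho$ in $K_0$.
Use the maximum of the two distances on $\R^d\times\R^d$. We claim that there is $\delta\in(0,1)$ such that
$\tilde\Sigma=(\tilde f,\tilde G)$ steers $a$ to $b$ in time $t$ whenever
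\begin{equation}\label{Step}
 \dist((a,b),P)\le\delta,\qquad|t-1|\le\delta,\qquad r\ge\varrho+\eps,\qquad\|\tilde\Sigma-\Sigma_r\|_0\le\delta .
\end{equation}
By compactness it suffices to prove this with $P$ replaced by one of its points.

Let $(x,u)$ be the corresponding trajectory and $v=\varrho(x)u$, so that $\dot x=f(x)+G(x)v$. By
Proposition~\ref{Popen}, the endpoint map of this equation on $[0,\frac12]$ is open near $v$ in $L^\infty$. Hence its
differential is surjective at controls arbitrarily close to $v$. Indeed, otherwise the rank theorem, applied at a point
of locally maximal rank, would contradict openness. Use such a control on $[0,\frac12]$. By Proposition~\ref{Popen} in
reversed time, a small change of $v$ on $[\frac12,1]$ restores the endpoint $x(1)$. We obtain controls $v'$, arbitrarily
close to $v$ in $L^\infty$, that steer $x(0)$ to $x(1)$ and at which the endpoint map has surjective differential.

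Consequently there is an affine family of controls $v^\xi$, $\xi\in sB$, with $s>0$ small, whose solutions $x^\xi$ from
$x(0)$ lie in $\inter K$ and satisfy
$$
 |x^\xi(1)-x(1)-\xi|\le s/2,\qquad|v^\xi|\le\varrho(x^\xi)+\eps/2 .
$$
Let $y^\xi$ solve $\dot y=t\big(\tilde f(y)+\tilde G(y)v^\xi/r(y)\big)$, $y(0)=a$, on $[0,1]$, where $t$ is the constant
from \eqref{Step}. Gr\"onwall's inequality gives $\|y^\xi-x^\xi\|_\infty=O(\delta)$ uniformly in $\xi$, $r$ and
$\tilde\Sigma$. So for small $\delta$ we have $|v^\xi|\le r(y^\xi)$, and the continuous map
$\xi\mapsto\xi-y^\xi(1)+b$ sends $sB$ into itself. Brouwer's theorem gives $\xi$ with $y^\xi(1)=b$. Rescaling time
proves the claim.

Now let $z\in Q(\varrho)$. Take an $\eps'$-arc of duration $T\ge1/\eps'$ that ends within $\delta/4$ of $z$. Divide
$[0,T]$ into $n=\lfloor T\rfloor$ equal parts, and let $z_0=x_0,z_1,\dots,z_n$ be the values of the arc at the division
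points. If $\eps'$ is small, compactness shows that each $(z_k,z_{k+1})$ is within $\delta/4$ of $P$, and that
$|z_i-z_j|\le\delta/4$ for some $0<i<j<n$. Replace $z_j$ by $z_i$, and $z_n$ by any $b\in z+(\delta/4)B$. All
consecutive pairs remain within $\delta$ of $P$, and the chain now contains a loop that can be repeated.

By the claim, $b\in R_{\tilde\Sigma}(t)$ whenever $|t-n_k|\le\delta n_k$, where $n_k=n+k(j-i)$ and $k\ge0$. These
intervals cover a half-line. Apply this to the points $z$ of a finite $(\delta/8)$-net of $Q(\varrho)$, and put
$\kappa=\delta/8$.
\end{proof}

\noindent\textbf{Step 2. Trajectories on the boundary.}
A \emph{boundary arc} is a trajectory of $\Sigma$ that lies in $\partial Q$. The flow of a fixed control is a local
homeomorphism and maps $Q$ into $Q$, so it maps $\inter Q$ into $\inter Q$. Hence every trajectory in $Q$ that ends in
$\partial Q$ is a boundary arc.

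\begin{lemma}\label{Ladj}
Every boundary arc has $|u|=1$ a.e. It admits a solution $\psi$ of \eqref{Adj} and \eqref{Max} with $G^T\psi\ne0$ a.e.
On any subinterval, each solution $\chi$ of \eqref{Adj} with $G^T\chi\in\R u$ a.e.\ is a multiple of $\psi$.
\end{lemma}

\begin{proof}
All points reachable from the initial point of the arc lie in $Q$. So its endpoint is on the boundary of that reachable
set, and the maximum principle gives $\psi\ne0$. If $|u|\le1-\eps$ on a set of positive measure for some $\eps>0$, then
Proposition~\ref{Popen} would make the endpoint an interior point. Thus $|u|=1$ a.e. The remaining statements follow
from (G1) and (G2).
\end{proof}

In particular, a nonzero solution of \eqref{Adj} and \eqref{Max} on any subinterval is a positive multiple of $\psi$. We
call $\psi$ the \emph{adjoint} of the arc and put $n=\psi/|\psi|$.

Let $\mathscr X$ be the set of triples $(x,u,\psi)$ formed by a boundary arc on $[0,1]$ and its adjoint with
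$|\psi(0)|=1$. A limit of boundary arcs is a boundary arc, so its control again has modulus one. Weak convergence of the
controls is therefore strong in $L^2$, and $\mathscr X$ is compact in $C\times L^2\times C$. In particular, there is
$c_0>0$ such that
\begin{equation}\label{c0}
 \int_0^1|G(x)^Tn|\,dt\ge c_0\quad\text{on }\mathscr X .
\end{equation}

\begin{lemma}\label{Lsteer}
There are $c_1,C_1>0$ with the following property. Let $\psi$ be the adjoint of a boundary arc $(x,u)$ on $[0,1]$. If
$|y_0|,|y_1|\le c_1$ and
\begin{equation}\label{Steer}
 \langle\psi(1),y_1\rangle\le\langle\psi(0),y_0\rangle-C_1|\psi(0)|\big(|y_0|^2+|y_1|^2\big),
\end{equation}
then $\Sigma$ steers $x(0)+y_0$ to $x(1)+y_1$ in unit time.
\end{lemma}

\begin{proof}
Let $|\psi(0)|=1$. For $\xi\perp\psi(1)$ let $\chi_\xi$ solve \eqref{Adj} with $\chi_\xi(1)=\xi$, and put
$$
 v_\xi=(I-uu^T)G^T\chi_\xi,\qquad u_{\xi,s}=(1-s)\frac{u+v_\xi}{|u+v_\xi|}.
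$$
The control $u_{\xi,s}$ is admissible for $0\le s\le1$. Let $x(1)+Y(y_0,\xi,s)$ be the endpoint that it produces from
$x(0)+y_0$. Near the origin $Y$ is smooth, with first and second derivatives bounded uniformly on $\mathscr X$. Its
differential $Y'$ at the origin satisfies
\begin{equation}\label{Lin}
 \langle\chi(1),Y'(y_0,\xi,s)\rangle=\langle\chi(0),y_0\rangle+\int_0^1\langle G^T\chi,v_\xi-su\rangle\,dt
\end{equation}
for every solution $\chi$ of \eqref{Adj}.

Suppose that $Y'(0,\xi,s)=0$. Taking $\chi=\psi$ gives $s=0$. Taking $\chi=\chi_\xi$ then gives $\int|v_\xi|^2=0$. By
Lemma~\ref{Ladj}, $\chi_\xi$ is a multiple of $\psi$, so $\xi=0$. Thus $Y'(0,\cdot,\cdot)$ is invertible, and by
compactness its inverse is bounded uniformly on $\mathscr X$.

By the implicit function theorem, for small $c_1$ the equation $Y(y_0,\xi,s)=y_1$ has a solution with
$|\xi|+|s|=O(|y_0|+|y_1|)$. Formula \eqref{Lin} with $\chi=\psi$ yields
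$$
 s\int_0^1|G^T\psi|\,dt=\langle\psi(0),y_0\rangle-\langle\psi(1),y_1\rangle+O\big(|y_0|^2+|y_1|^2\big)
$$
with a uniform constant. So \eqref{Steer} with large $C_1$ implies $s\ge0$.
\end{proof}

We can now show that the boundary of $Q$ does not repel at an exponential rate.

\begin{lemma}\label{Lrate}
Let $\beta>0$. For every sufficiently large integer $\tau$, the adjoint of each boundary arc on $[0,\tau+1]$ satisfies
$|\psi(\tau)|\ge e^{-2\beta\tau}|\psi(0)|$.
\end{lemma}

\begin{proof}
Choose $\delta\in(0,c_1]$ with $C_1(1+e^{2M})\delta\le\min\{1-e^{-\beta},\frac12\}$. Suppose that the inequality fails
for arbitrarily large $\tau$. For a corresponding arc put $a_k=e^{-\beta k}/|\psi(k)|$, $0\le k\le\tau$, and let $a_j$
be the largest of these numbers. Then $a_j\ge a_\tau>e^{\beta\tau}a_0$.

Define $y_k=\delta(a_k/a_j)\,n(k)$ for $0\le k\le j$. We have $|y_k|\le\delta$, $|y_{k+1}|\le e^M|y_k|$ and
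$$
 \langle\psi(k),y_k\rangle-\langle\psi(k+1),y_{k+1}\rangle=(1-e^{-\beta})|\psi(k)|\,|y_k| .
$$
By Lemma~\ref{Lsteer} a trajectory passes through all the points $x(k)+y_k$. Since $y_j=\delta n(j)$, the same lemma
continues it to any point of the ball of radius $\rho=\delta e^{-M}/2$ around $z_\tau=x(j+1)\in\partial Q$.

These trajectories start within $|y_0|<\delta e^{-\beta\tau}$ of $Q$. By Lemma~\ref{LQ}, for each $\eps$ we have
$z_\tau+\rho B\subset E_\eps(1)$ once $\tau$ is large. A limit point $z\in\partial Q$ of the points $z_\tau$ then
satisfies $z+(\rho/2)B\subset Q$, which is impossible.
\end{proof}

\noindent\textbf{Step 3. The perturbation.}
As in Franks' lemma \cite{Franks}, we change the derivative of the system by a fixed small amount, while changing its
values by far less. Fix $\eta\in(0,1)$ and put $\beta=\eta c_0/4$. Fix $\tau$ as in Lemma~\ref{Lrate} with
$e^{2\beta\tau}>2$. For $0<\ell\le\ell_0$ and a nonempty closed set $Z$ define the bound
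$$
 \varrho_Z(x)=1+\max\{0,\ \ell-\eta\dist(x,Z)\}.
$$
The closed sets between $Q$ and $Q(1+\ell)$ form a complete lattice, and $Z\mapsto Q(\varrho_Z)$ is a monotone map of
this lattice into itself. By the Knaster--Tarski theorem \cite{Tarski} it has a fixed point $Z$. Writing
$\varrho=\varrho_Z$, we have
$$
 Q\subset Z=Q(\varrho)\subset Q(1+\ell).
$$
Trajectories of $\Sigma_\varrho$ that start in $Z$ stay in $Z$, where $\varrho=1+\ell$. By uniqueness of solutions they
coincide with the trajectories of $\Sigma_{1+\ell}$ having the same initial point and control. So $Z$ is also invariant
for $\Sigma_{1+\ell}$.

Choose $0<\eps\le\ell/(5L)$ with $E_{5L\eps}(\varrho)\subset Z+(\ell/2)B$. Take $\kappa$ and $t_*$ from
Lemma~\ref{Lcover}; we may assume that $\kappa\le\eps$ and $t_*\ge1/\eps$. Let $\theta$ be a smooth probability density
supported in $(\kappa/2)B$, and put
$$
 r=2\eps+\varrho*\theta .
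$$
Then $\varrho+\eps\le r\le\varrho+3\eps\le1+2\ell$ and $|\nabla r|\le\eta$. All these objects depend on $\ell$. Since
$\|\Sigma_r-\Sigma\|=O(\eta+\ell)$, it remains to prove that $\Sigma_r\in\mathscr E$ for all small $\ell$.

Let $\|\tilde\Sigma-\Sigma_r\|\le\kappa$. A pair $(x,u)\in A_T$ with $[F_{\tilde\Sigma}(x,u)]\le\kappa$ stays in $K_0$
and is a $5L\eps$-arc of $\varrho$. Together with Lemma~\ref{Lcover} this gives
\begin{equation}\label{Sand}
 \dist(x(t),Z)\le\ell/2,\qquad Z+\kappa B\subset R_{\tilde\Sigma}(t)\qquad\text{for }t_*\le t\le T .
\end{equation}

\begin{lemma}\label{Lgrow}
The following holds for all sufficiently small $\ell$. Let $\|\tilde\Sigma-\Sigma_r\|\le\kappa$, and let $(x,u)$ be a
pair on $[0,\tau+1]$, with any initial point, such that
$$
 |u|\le1,\qquad[F_{\tilde\Sigma}(x,u)]\le\kappa,\qquad\kappa\le\dist(x(t),Z)\le\ell/2\ \text{ for all }t .
$$
If $\psi$ satisfies the adjoint equation and the maximum condition of $\tilde\Sigma$ along $(x,u)$, then
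$|\psi(\tau)|\ge2|\psi(0)|$.
\end{lemma}

\begin{proof}
Suppose not. Take a sequence $\ell\to0$ and counterexamples $(x_\ell,u_\ell,\psi_\ell)$ with $|\psi_\ell(0)|=1$. Along a
subsequence $x_\ell\to x$ and $\psi_\ell\to\psi$ uniformly, and $u_\ell\to u$ weakly$^*$. Here $(x,u)$ is a trajectory
of $\Sigma$. The function $\psi$ satisfies \eqref{Max}, never vanishes, and has $|\psi(\tau)|\le2$. The points
$x_\ell(t)$ lie outside $Q$ and within $\ell/2$ of $Q(1+\ell)$. So $(x,u)$ is a boundary arc. Let $\psi_*$ be its
adjoint and $n=\psi_*/|\psi_*|$.

We first prove that
\begin{equation}\label{Grad}
 \nabla r(x_\ell(t))\to-\eta\,n(t)\qquad\text{for every }t\in[0,\tau].
\end{equation}
On the ball $x_\ell(t)+(\kappa/2)B$ we have $0<\dist(\cdot,Z)<\ell$. Hence $-\nabla r(x_\ell(t))/\eta$ is an average of
vectors $\nu=(a-b)/|a-b|$, where $a$ is in this ball and $b$ is a point of $Z$ nearest to $a$. It suffices to show that
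every convergent sequence $\nu_\ell$ of such vectors, with points $a_\ell,b_\ell$, has the limit $n(t)$.

By Lemma~\ref{LQ}, $b_\ell$ is the endpoint of a trajectory of $\Sigma_{1+\ell}$ on $[t-1,t]$ lying in $Z$. Since $Z$ is
invariant, this trajectory minimises the distance from its endpoint to $a_\ell$. By the maximum principle it has an
adjoint solution with terminal value $\nu_\ell$ that satisfies the maximum condition. In the limit we get a trajectory
of $\Sigma$ in $Q$ that ends at $x(t)$, and a solution $\bar\psi$ of \eqref{Adj} and \eqref{Max} along it with
$\bar\psi(t)=\lim\nu_\ell$. Continue this trajectory by $x|_{[t,t+1]}$. The result lies in $Q$ and ends in $\partial Q$,
so it is a boundary arc. By Lemma~\ref{Ladj}, $\bar\psi$ and $\psi_*$ are positive multiples of its adjoint on the two
halves. Therefore $\lim\nu_\ell=n(t)$, which proves \eqref{Grad}.

Let $J_\ell$ be the matrix \eqref{Adj} of $\Sigma$ along $(x_\ell,u_\ell)$. The adjoint equation of $\tilde\Sigma$ reads
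$$
 \dot\psi_\ell=-J_\ell^T\psi_\ell-\langle G(x_\ell)^T\psi_\ell,u_\ell\rangle\nabla r(x_\ell)+O(\ell).
$$
By \eqref{Grad} and dominated convergence,
$$
 \dot\psi=-J^T\psi+\eta\,|G^T\psi|\,n\quad\text{on }[0,\tau].
$$
Put $\mu(t)=\eta\int_0^t|G^T\psi|/|\psi_*|\,ds$. Then $\chi=\psi-\mu\psi_*$ solves \eqref{Adj}, and $G^T\chi\in\R u$ by
\eqref{Max}. Lemma~\ref{Ladj} gives $\psi=(c+\mu)\psi_*$ for a constant $c$. The factor $c+\mu$ never vanishes, and it
is positive by \eqref{Max}. Hence $\frac{d}{dt}\ln(c+\mu)=\eta|G^Tn|$. By \eqref{c0} and Lemma~\ref{Lrate},
$$
 |\psi(\tau)|=\frac{|\psi_*(\tau)|}{|\psi_*(0)|}\exp\Big(\eta\int_0^\tau|G^Tn|\,dt\Big)
 \ge e^{(\eta c_0-2\beta)\tau}=e^{2\beta\tau}>2 ,
$$
a contradiction.
\end{proof}

\noindent\textbf{Step 4. The error bound.}
Fix $\ell$ so small that Lemma~\ref{Lgrow} applies and all $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma_r\|\le\kappa$
belong to $\mathscr S$. We show that each of these systems has a decaying error bound with the constants
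$$
 \sigma=\kappa,\qquad\gamma=\frac{\ln2}{\tau},\qquad C=5e^{M(\tau+1)+(M+\gamma)t_*}.
$$
Let $(y,v)\in A_T$, and let $\omega=|F_{\tilde\Sigma}(y,v)|$ satisfy $[\omega]\le\kappa$. Put
$\lambda(t)=Ce^{-\gamma(T-t)}$. For $\delta>0$ consider the auxiliary problem
\begin{gather*}
 \min\ \big(|x(T)-y(T)|^2+\delta^2\big)^{1/2}+\int_0^T\lambda(t)|w(t)|\,dt\\
 \text{subject to}\quad\dot x=\tilde f(x)+\tilde G(x)u+w,\quad x(0)=x_0,\quad|u|\le1,\quad|w|\le\omega .
\end{gather*}
Its feasible curves stay in $K_0$, and by weak compactness it has a solution $(x,u,w)$. Since $y$ is feasible, the
optimal value is at most $\delta+\int_0^T\lambda\omega\,dt$.

The control constraints and the integral term are convex, and the terminal term is differentiable in $(u,w)$. So the
first-order optimality conditions give $\psi$ with $|\psi(T)|\le1$ that satisfies the adjoint equation and the maximum
condition of $\tilde\Sigma$. Moreover, for a.e.\ $t$ the value $w(t)$ maximises
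$\langle\psi(t),w\rangle-\lambda(t)|w|$ over $|w|\le\omega(t)$. In particular, $w=0$ a.e.\ where $|\psi|<\lambda$. We
prove that $w=0$ a.e.\ on $[0,T]$, distinguishing two cases.

(a) Suppose that $\dist(x(t),Z)\le\kappa$ for some $t\in[t_*,T]$, and let $t_0$ be the last such time. By \eqref{Sand},
$x(t_0)\in R_{\tilde\Sigma}(t_0)$. The part of $x$ on $[0,t_0]$ can thus be replaced by a trajectory, so optimality
forces $w=0$ on $[0,t_0]$.

(b) If there is no such time, put $t_0=\min\{t_*,T\}$.

In both cases either $t_0=T$ or $\kappa\le\dist(x(t),Z)\le\ell/2$ on $[t_0,T]$. Given $t\in[t_0,T]$, apply
Lemma~\ref{Lgrow} at the times $t,t+\tau,\dots$ as long as possible. Use $|\dot\psi|\le M|\psi|$ on the remaining
interval, whose length is less than $\tau+1$. This gives
$$
 |\psi(t)|\le4e^{M(\tau+1)}e^{-\gamma(T-t)}<\lambda(t),\qquad t\in[t_0,T].
$$
In case (b) the same bound, multiplied by $e^{(M+\gamma)t_*}$, holds on $[0,t_0]$ and is still less than $\lambda(t)$.

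So $w=0$ in both cases, and $x(T)\in R_{\tilde\Sigma}(T)$. Consequently
$$
 \dist\big(y(T),R_{\tilde\Sigma}(T)\big)\le\delta+C\int_0^Te^{-\gamma(T-t)}\omega(t)\,dt .
$$
Letting $\delta\to0$ gives \eqref{EB}. Thus $\Sigma_r\in\mathscr E$, and Theorem~\ref{Main} is proved. \qed

\section*{Appendix B. Generic Polynomial Systems}

In this appendix controls are arbitrary bounded measurable functions. The first proposition is a variant of the
genericity theorems for singular trajectories of Bonnard and Kupka \cite{BK} and of Chitour, Jean and Tr\'elat
\cite{CJT}. We give a direct proof of the form needed here. The reduction to smooth controls by stratification is in the
spirit of Sussmann \cite{Sussmann}.

\begin{proposition}\label{Pgen}
Let $2\le m\le d$ and $D\ge3d+1$. For Lebesgue almost every polynomial system of degree at most $D$, properties
\textup{(G1)} and \textup{(G2)} hold along all solutions of the state equation on which $\rank G=m$.
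\end{proposition}

\begin{proof}
Let $S$ be the unit sphere of $\R^m$. Consider three types of data, each consisting of a manifold $U$, a number $k$ and
a list of $l$ vectors:
\begin{center}
\begin{tabular}{ccclc}
type&$U$&$k$&vectors&$l$\\\hline
I&$\R^m$&$1$&$g_1,\dots,g_m,[g_1,g_2]$&$m+1$\\
II&$S$&$1$&$g_1,\dots,g_m$&$m$\\
III&$S$&$2$&$Ge$, with $e$ in a smooth local basis of $u^\perp$&$m-1$
\end{tabular}
\end{center}
Since $m\ge2$, in each case
\begin{equation}\label{Count}
 kl>\dim U .
\end{equation}
Fix a type, and write the state equation and $k$ copies of \eqref{Adj} as $\dot z=X(z,u)$, where
$z=(x,\psi_1,\dots,\psi_k)$. Let $\mathcal Z$ be the semialgebraic set of all $(z,u)$ such that $u\in U$,
$\rank G(x)=m$, and the $\psi_i$ are linearly independent and orthogonal to the $l$ vectors. We must show that, for
almost every system, no solution lies in $\mathcal Z$ on a set of times of positive measure.

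\textbf{Part 1: reduction to smooth controls.} We use standard properties of semialgebraic sets and maps \cite{BCR}.
Suppose that $(z(t),u(t))\in\mathcal Z$ on a set $E$ of positive measure. Among the semialgebraic sets that contain
$z(t)$ for a subset of $E$ of positive measure, choose one, $N$, of least dimension. Passing to a stratum, we may assume
that $N$ is a smooth submanifold. For almost every $t\in E$ with $z(t)\in N$ the velocity $\dot z(t)$ is tangent to
$N$. By minimality, the semialgebraic set
$$
 \{z\in N:\ X(z,u)\in T_zN\text{ for some }u\text{ with }(z,u)\in\mathcal Z\}
$$
has the dimension of $N$. Hence a semialgebraic selection $u(z)$ is defined and smooth on a nonempty open subset of $N$.
An integral curve of $X(z,u(z))$ is a \emph{smooth} solution that lies in $\mathcal Z$ on an interval. It remains to
exclude such solutions.

We do this by counting dimensions. Suppose that finitely many smooth equations involve the coefficients of the system
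and some auxiliary variables, and that their differential in the coefficients is surjective. If there are more equations
than auxiliary variables, then the solution set is a manifold whose projection to the space of coefficients has measure
zero. Countably many local charts suffice in what follows.

\textbf{Part 2: nonconstant $x$.} We may assume that $\dot x(0)\ne0$. The auxiliary variables are $z(0)$ and the
$3d$-jet of $u$ at $0$; there are at most $3d+(3d+1)\dim U$ of them. The equations say that the Taylor coefficients of
orders $0,\dots,3d$ of the $kl$ scalar products vanish. By \eqref{Count} their number $(3d+1)kl$ is larger.

To check surjectivity we may use smooth perturbations, since only their $(3d+1)$-jets at $x(0)$ matter. Choose a smooth
function $\vartheta$ with $\vartheta(x(t))=t$ for small $t$. Accompany each perturbation $\delta G$ by
$\delta f(x)=-\delta G(x)u(\vartheta(x))$. Then $x(\cdot)$ is unchanged, and $J(t)$ changes by
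$-\delta G(x(t))\dot u(t)\nabla\vartheta(x(t))^T$.

Take $\delta G=\vartheta^jH$ with a constant matrix $H$ and $0\le j\le3d$. Then $\psi_i$ changes by $O(t^{j+1})$, so a
product $\langle\psi_i,Ge\rangle$ changes by $t^j\langle\psi_i(0),He(0)\rangle+O(t^{j+1})$. The $\psi_i(0)$ are
independent, and so are the vectors $e(0)$ in the list. Hence the leading coefficients are arbitrary. This triangular
structure gives surjectivity for all equations that do not involve the bracket.

In type~I, one of $g_1,g_2$, say $g_1$, is not parallel to $\dot x(0)$ at $x(0)$. Choose a smooth function $\phi$ that
vanishes on the curve and has $\langle\nabla\phi,g_1\rangle=1$ at $x(0)$. Take $\delta g_2=\vartheta^j\phi\,b$ with
$b\in\R^d$. This leaves $\psi_1$ and all products $\langle\psi_1,g_i\rangle$ unchanged. It changes
$\langle\psi_1,[g_1,g_2]\rangle$ by $t^j\langle\psi_1(0),b\rangle+O(t^{j+1})$. So the full differential is surjective.

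\textbf{Part 3: constant $x$.} Since $G(x)$ is injective, $u$ and $J$ are constant. Let $W$ be the span of all the
vectors $\psi_i(t)$, and let $k'=\dim W\ge k$. Then
$$
 f(x)+G(x)u=0,\qquad J^TW\subset W,\qquad W\text{ is orthogonal to the $l$ vectors}.
$$
These are $d+k'(d-k')+k'l$ equations. The auxiliary variables $(x,u,W)$ range over a manifold of dimension
$d+\dim U+k'(d-k')$, which is smaller by \eqref{Count}.

The differential is again triangular. Constant perturbations of $G$ change the vectors $Ge$ arbitrarily. Affine
perturbations of $g_2$ that vanish at $x$ keep those vectors and change $[g_1,g_2](x)$ arbitrarily, because
$g_1(x)\ne0$. Affine perturbations of $f$ keep all $l$ vectors and change $f(x)$ and $J$ arbitrarily. This completes the
proof.
\end{proof}

The second proposition is the classical argument behind the Goh condition, with variations restricted to a measurable
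set. We use the index theorem \cite[Theorem~20.3]{AS} in the following form. Let $\mathcal F$ be a smooth map from an
open subset of a Banach space to $\R^d$. Suppose that for every $\xi\ne0$ orthogonal to the range of $D\mathcal F(u)$,
the form $\langle\xi,D^2\mathcal F(u)\rangle$ is negative definite on a $d$-dimensional subspace of
$\ker D\mathcal F(u)$. Then $\mathcal F$ is \emph{locally open} at $u$: it maps every neighbourhood of $u$ onto a
neighbourhood of $\mathcal F(u)$.

\begin{proposition}\label{Popen}
Let a polynomial system satisfy \textup{(G1)} along a solution $(x,u)$ on $[0,T]$, and let $E\subset[0,T]$ have positive
measure. Then the endpoint map $\mathcal F$ from $x(0)$, restricted to $u+L^\infty(E;\R^m)$, is locally open at $u$. The
same holds for the time-reversed solution, starting from $x(T)$.
\end{proposition}

\begin{proof}
Property (G1) is invariant under time reversal, so it suffices to prove the first statement. Let $\xi\ne0$ be orthogonal
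to the range of $D\mathcal F(u)$, and let $\psi$ solve \eqref{Adj} with $\psi(T)=\xi$. Then $G^T\psi=0$ a.e.\ on $E$. By
(G1) there is a density point $t_0\in(0,T)$ of $E$ with $b=\langle\psi(t_0),[g_1,g_2](x(t_0))\rangle\ne0$.

Let $Y^i_t$ be the field $g_i$ transported from time $t$ to time $T$ by the flow of the control $u$. By variation of
constants, $\mathcal F(u+v)=y(T)$, where $\dot y=\sum_iv_iY^i_t(y)$ and $y(0)=x(T)$. Therefore
$$
 \langle\xi,D^2\mathcal F(u)[v,v]\rangle=2\iint_{s<t}\sum_{i,j}b_{ij}(s,t)v_i(s)v_j(t)\,ds\,dt,\qquad
 b_{ij}(s,t)=\big\langle\xi,(DY^j_t\,Y^i_s)(x(T))\big\rangle .
$$
The functions $b_{ij}$ are continuous, and $b_{12}(t_0,t_0)-b_{21}(t_0,t_0)=b$.

Let $w(s)=\sum_{k=1}^{2d}c_k(\cos2\pi ks,\pm\sin2\pi ks,0,\dots,0)$ on $[0,1]$, extended by zero, and put
$v(t)=\mathbf 1_E(t)\,w((t-t_0)/h)$. Since $t_0$ is a density point and $w$ has zero mean, as $h\to0$ we get
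$$
 h^{-2}\langle\xi,D^2\mathcal F(u)[v,v]\rangle\to b\iint_{s<t}\big(w_1(s)w_2(t)-w_2(s)w_1(t)\big)\,ds\,dt
 =\pm b\sum_{k=1}^{2d}\frac{c_k^2}{2\pi k}.
$$
For a suitable sign and small $h$, the form is thus negative definite on a space of dimension $2d$. This space meets
$\ker D\mathcal F(u)$ in dimension at least $d$, and the index theorem applies.
\end{proof}

\end{document}
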